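\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}

\title{\textbf{Bayesian Cubature on Markov Chains:\\ A Short Route to Posterior Contraction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bayesian cubature turns finitely many evaluations of an integrand into a posterior distribution for its integral.
The main theorem of Briol, Oates, Girolami, Osborne and Sejdinovic concerns Sobolev kernels of order $\alpha$ in dimension $d$ and states drawn from a reversible, uniformly ergodic Markov chain.
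It gives a worst-case error of $O_P(n^{-\alpha/d+\epsilon})$ and a corresponding rate of posterior contraction.
The established proof rests on scattered data approximation and on a bound for the largest gap between the states.
This paper gives a short, self-contained proof that needs neither.
We follow the expected posterior variance as states are added one at a time, and close the resulting recursion by induction.
The argument also removes the $\epsilon$ from the worst-case error and requires no upper bound on the target density.
\end{abstract}

\section{Introduction}

This paper revisits the convergence of Bayesian cubature (BC) when its states come from Markov chain Monte Carlo (MCMC).
We show that the rate can be obtained without examining where the states lie.

\subsection{Background}

In BC a Gaussian process prior is placed on an integrand, conditioned on $n$ evaluations and then integrated against a distribution $\pi$ \citep{Larkin1972,OHagan1991}.
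The combination with MCMC, known as BMCMC, was studied by \citet{Briol2019}.
Their Thm.~1 states that in a Sobolev space of order $\alpha$ on $[0,1]^d$ the worst-case error (WCE) is $O_P(n^{-\alpha/d+\epsilon})$.
It also states that the posterior mass at distance $\delta$ or more from the true integral is $O_P(\exp(-C_\delta n^{2\alpha/d-\epsilon}))$.

Their proof imports two results.
One bounds the interpolation error in terms of the \emph{fill distance} $h_X$, the radius of the largest hole in the point set \citep{Wendland2005}.
The other bounds $h_X$ along the chain \citep{Oates2019}.
The shortest version of this argument that we know uses the $L^2$ sampling inequality of \citet{Narcowich2005}; see \citet{Kanagawa2020} and \citet[Sec.~3]{Bandoni2026}.\footnote{The supplement to the arXiv version of \citet{Briol2019} quotes a \emph{pointwise} error bound of order $h_X^{\alpha}$. The sharp order in the supremum norm is $h_X^{\alpha-d/2}$ \citep[Thm.~1]{Krieg2024}, so an integrated bound is needed at that step.}
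That inequality in turn depends on stable local polynomial reproduction, the Bramble--Hilbert lemma and a covering of the domain.
Its application also asks for a bounded or square-integrable density, which is not among the hypotheses of the theorem.

Other arguments are available for independent states.
\citet{Krieg2024} obtained the exact order $n^{-\alpha/d}$ for uniform samples by applying polynomial reproduction on a covering adapted to the sample; see \citet[Thm.~5.7]{Mahsereci2026} for a statement in the language of BC.
\citet{Bach2017} and \citet{Chatalic2023} used leverage scores and concentration inequalities for random operators, at the price of logarithmic factors.

\subsection{Contributions}

Our contribution is an elementary proof of Thm.~1 of \citet{Briol2019}, under its original hypotheses.
The proof uses no fill distance, polynomial reproduction, covering, spectral decomposition or operator concentration.
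The Sobolev space enters through a rescaled form of its embedding into the bounded functions, and the chain enters through a minorisation.
Both facts are classical, neither concerns a point set, and both are proved below.
What remains is one comparison inequality, obtained by expanding a square, and one induction.

As a by-product, the mean square WCE is shown to be $O(n^{-2\alpha/d})$ for any initial distribution of the chain.
We are not aware of an earlier bound for Markov chains without an $\epsilon$ or a logarithm.
The quasi Monte Carlo result of \citet[Thm.~2]{Briol2019} rests on a separate bound for digital nets and is not considered.

The method has several antecedents.
\citet{Sollich2002} averaged the one-step update of a posterior covariance to derive approximate learning curves.
Rigorous recursions of this kind were used by \citet{Chen2022} and \citet{Epperly2023} for randomly pivoted Cholesky, and these are the closest arguments to ours.
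There, each state is drawn in proportion to the current posterior variance, which cancels the pointwise denominator in the update.
MCMC offers no such cancellation.
Our observation is that only the \emph{expectation} of this denominator has to be bounded, and that the recursion itself supplies the bound.
The device of summing increments of reciprocals comes from the analysis of greedy algorithms \citep{DeVore1996}; see \citet{Karvonen2026} for related recursions in sequential BC.

\subsection{Outline}

Sec.~\ref{sec:background} describes the setting and records three standard facts.
Sec.~\ref{sec:methods} states the comparison inequality and the theorem.
Sec.~\ref{sec:conclusion} discusses the scope of the argument.
Complete proofs appear in Supplement~\ref{sec:proofs}.

\section{Background}\label{sec:background}

Sec.~\ref{sec:bc} expresses BC through an orthogonal projection.
Secs.~\ref{sec:sobolev} and \ref{sec:states} isolate the properties of the function space and of the chain that will be used.

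\paragraph{Set-Up:}
Let $\cX=[0,1]^d$ and let $\pi$ be a distribution on $\cX$ whose Lebesgue density is bounded away from zero.
Fix an integer $\alpha>d/2$.
As in \citet{Briol2019}, the Sobolev space $\cH_\alpha$ has squared norm $\sum_{|\beta|\le\alpha}\int(\partial^\beta f)^2\dd\pi$, and its elements are identified with their continuous versions.\footnote{Everything below holds unchanged if this norm is defined with Lebesgue measure in place of $\pi$.}
Let $\cH$ be a reproducing kernel Hilbert space (RKHS), with kernel $k$, that is norm-equivalent to $\cH_\alpha$.

\paragraph{Notation:}
We write $\Pi[f]=\int f\dd\pi$, $\|f\|_2^2=\Pi[f^2]$, $\|f\|_\infty=\sup_{\cX}|f|$ and $k_\bx=k(\cdot,\bx)$.
The \emph{kernel mean} $\mu\in\cH$ is defined by $\langle\mu,f\rangle_\cH=\Pi[f]$ for all $f\in\cH$.
For a finite set $X\subset\cX$, let $P_X$ be the orthogonal projection of $\cH$ onto the subspace of functions that \emph{vanish} on $X$.
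The symbol $\E$ denotes expectation over the states.

\subsection{Bayesian Cubature}\label{sec:bc}

Let $X=\{\bx_i\}_{i=1}^n$, with any repetitions removed, and put $K_{i,j}=k(\bx_i,\bx_j)$ and $z_i=\mu(\bx_i)$.
The matrix $\bm K$ is invertible because $\cH$ contains the polynomials.
BC models the integrand $f$ by a centred Gaussian process $g$ with covariance $k$ and conditions on $g=f$ on $X$.
Under the posterior $\mathbb P_n$, the integral $\Pi[g]$ is Gaussian with mean and variance
\[
\hat\Pi[f]=\sum_i w_i f(\bx_i),\qquad
\mathbb V_n[\Pi[g]]=\Pi[\mu]-\bm z^\top\bm w,\qquad\text{where }\bm w=\bm K^{-1}\bm z .
\]
The WCE is $\|\hat\Pi-\Pi\|_{\cH^*}=\sup_{\|f\|_\cH\le1}|\hat\Pi[f]-\Pi[f]|$.
It has the following familiar description:

\begin{fact}\label{fact:projection}
$\|\hat\Pi-\Pi\|_{\cH^*}^2=\mathbb V_n[\Pi[g]]=\|P_X\mu\|_\cH^2$.
\end{fact}

\noindent In particular, adding states cannot increase the WCE.
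In the same way, $\|P_Xk_\bx\|_\cH^2$ is the posterior variance of $g(\bx)$.

\subsection{Sobolev Spaces}\label{sec:sobolev}

A function of bounded Sobolev norm that is small in mean square is small everywhere:

\begin{fact}\label{fact:sobolev}
Let $\theta=d/(2\alpha)\in(0,1)$. There is $A<\infty$ such that $\|f\|_\infty\le A\|f\|_2^{1-\theta}\|f\|_\cH^{\theta}$ for all $f\in\cH$.
\end{fact}

\noindent This is a case of the Gagliardo--Nirenberg inequality \citep[Chap.~5]{Adams2003}, and conditions of this form are common in learning theory \citep{Steinwart2009}.
Since $\|f\|_2\le\|f\|_\infty$, it gives $\|f\|_\infty\le A^{1/\theta}\|f\|_\cH$.
Hence $\mu$ exists and $k_{\max}:=\sup_\bx k(\bx,\bx)$ is finite.

\subsection{Markov Chain States}\label{sec:states}

Let $Q$ be a transition kernel on $\cX$ that targets $\pi$.
It is \emph{reversible} if the measure $\pi(\mathrm d\bx)Q(\bx,\mathrm d\by)$ is symmetric.
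It is \emph{uniformly ergodic} if $Q^m(\bx,S)\to\pi(S)$ as $m\to\infty$, uniformly over $\bx\in\cX$ and Borel sets $S$.

\begin{fact}\label{fact:chain}
If $Q$ is reversible and uniformly ergodic, there is $m\in\mathbb N$ such that $Q^{2m}(\bx,S)\ge\pi(S)/4$ for all $\bx$ and $S$.
\end{fact}

\noindent This is a version of the comparison between separation and total variation distance, which goes back to \citet{Aldous1987}.

\section{Methods}\label{sec:methods}

Sec.~\ref{sec:comparison} presents the inequality that drives the proof, and Sec.~\ref{sec:theory} applies it to BMCMC.

\subsection{A Comparison Inequality}\label{sec:comparison}

Consider random states $\by_1,\by_2,\dots$ such that, for some $\eta>0$, all $j\ge0$ and all Borel sets $S$,
\begin{equation}\label{eq:minor}
\Pr(\by_{j+1}\in S\mid\by_1,\dots,\by_j)\ge\eta\,\pi(S).
\end{equation}
By Fact~\ref{fact:chain}, keeping every $2m$th state of the chain produces such a sequence.
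Write $P_j=P_{\{\by_1,\dots,\by_j\}}$, so that $P_0$ is the identity.

\begin{proposition}\label{prop:comparison}
Assume Eqn.~\ref{eq:minor} and let $J\ge1$.
Let $s_0,\dots,s_{J-1}$ be positive numbers such that $\E\|P_jk_\bx\|_\cH^2\le s_j$ for all $\bx\in\cX$ and $j<J$, and put $T_J=\eta\sum_{j<J}s_j^{-1}$.
Then, for every $u\in\cH$,
\begin{equation}\label{eq:comparison}
\E\|P_Ju\|_\cH^2\le\sup\big\{\langle u,h\rangle_\cH^2\;:\;\|h\|_\cH\le1,\ \|h\|_2^2\le 1/T_J\big\}.
\end{equation}
\end{proposition}

\noindent To interpret this, note that $\|P_Ju\|_\cH^2$ is the supremum of $\langle u,h\rangle_\cH^2$ over those $h$ in the unit ball that vanish at $\by_1,\dots,\by_J$.
On average, therefore, vanishing at the random states is at least as restrictive as the deterministic constraint $\|h\|_2^2\le1/T_J$.
The number $T_J$ acts as an accumulated precision, to which the state $\by_{j+1}$ contributes $\eta/s_j$.

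\subsection{Theoretical Properties}\label{sec:theory}

Let $\hat\Pi_{\textnormal{BMCMC}}$ denote the BC rule based on the first $n$ states $\bx_1,\dots,\bx_n$ of the chain.

\begin{theorem}[BMCMC in $\cH_\alpha$]\label{thm:main}
Let $\pi$ have a density bounded away from zero on $[0,1]^d$, and let $\cH$ be norm-equivalent to $\cH_\alpha$ for an integer $\alpha>d/2$.
Let the states come from a reversible, uniformly ergodic Markov chain with target $\pi$ and any initial distribution.
Then there is $C<\infty$ such that, for all $n\ge1$,
\begin{equation}\label{eq:wce}
\E\|\hat\Pi_{\textnormal{BMCMC}}-\Pi\|_{\cH^*}^2\le Cn^{-2\alpha/d}.
\end{equation}
Moreover, for each $\epsilon>0$, with probability at least $1-Cn^{-\epsilon}$ over the states,
\begin{equation}\label{eq:contraction}
\mathbb P_n\big\{|\Pi[g]-\Pi[f]|\ge\delta\big\}\le2\exp\Big(\frac{\|f\|_\cH^2}{2}-\frac{\delta^2}{4}\,n^{\frac{2\alpha}{d}-\epsilon}\Big)
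\qquad\text{for all }f\in\cH,\ \delta>0.
\end{equation}
\end{theorem}

\noindent This contains both assertions of \citet[Thm.~1]{Briol2019}.
Eqn.~\ref{eq:wce} shows that the WCE is $O_P(n^{-\alpha/d})$, and Eqn.~\ref{eq:contraction} gives their contraction rate with $C_\delta=\delta^2/4$.
They allow a fixed finite set to be added to the states.
That is not needed here, and by Fact~\ref{fact:projection} the proof is unaffected if it is done.
For uniform $\pi$, no choice of $n$ states achieves a WCE of smaller order \citep{Novak1988}.

The proof applies Prop.~\ref{prop:comparison} twice.
For $u=k_\bx$, Fact~\ref{fact:sobolev} bounds the right side of Eqn.~\ref{eq:comparison} by $A^2T_J^{\theta-1}$, which is therefore an admissible value of $s_J$.
Thus greater precision lowers the variance, and lower variance raises the precision gained from the next state.
This feedback makes $T_J$ grow like $J^{1/\theta}=J^{2\alpha/d}$.
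For $u=\mu$, the right side of Eqn.~\ref{eq:comparison} is at most $1/T_J$, which is the required rate.

\section{Conclusion}\label{sec:conclusion}

The contraction theorem for BMCMC follows from a recursion for expected posterior variances.
The geometry of the states can be ignored because the recursion involves $\sup_\bx\E\|P_jk_\bx\|_\cH^2$, with the supremum \emph{outside} the expectation.
It is never necessary for all parts of the domain to be well covered at once, and so no logarithm appears.

\paragraph{Generality:}
The cube and the Sobolev norm enter the rate only through Fact~\ref{fact:sobolev}.
The same proof gives $\E\|P_J\mu\|_\cH^2=O(J^{-1/\theta})$ for any separable RKHS of bounded measurable functions that satisfies this inequality for some $\theta\in(0,1)$, and for any states that satisfy Eqn.~\ref{eq:minor}.

\paragraph{Limitations:}
The argument controls a second moment of the WCE and does not give exponential tail bounds over the states.
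As in the original theorem, the kernel is fixed, the integrand belongs to $\cH$, and no claim is made about frequentist coverage.

\appendix
\section*{Supplement}

The three standard facts are proved first, so that no cited result is needed.
The new argument begins with the proof of Prop.~\ref{prop:comparison}.

\section{Proof of Theoretical Results}\label{sec:proofs}

\begin{proof}[Proof of Fact~\ref{fact:projection}]
The equation $\bm K\bm w=\bm z$ says that $\mu-\sum_iw_ik_{\bx_i}$ vanishes on $X$, while $\sum_iw_ik_{\bx_i}$ is orthogonal to every function that vanishes on $X$.
Hence $P_X\mu=\mu-\sum_iw_ik_{\bx_i}$.
It follows that $\Pi[f]-\hat\Pi[f]=\langle f,P_X\mu\rangle_\cH$, so the WCE is $\|P_X\mu\|_\cH$.
Also $\|P_X\mu\|_\cH^2=\langle\mu,P_X\mu\rangle_\cH=\Pi[\mu]-\bm z^\top\bm w$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:sobolev}]
We use Sobolev's method of integrating along rays.
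Let $L\le W$ be the $L^2$ norm and the order-$\alpha$ Sobolev norm of $f$, both for Lebesgue measure.
Since the density is bounded below, $L$ and $W$ are at most constant multiples of $\|f\|_2$ and $\|f\|_\cH$.
It therefore suffices to bound $|f(\bx)|$ by a constant multiple of $L^{1-\theta}W^\theta$.
By density we may take $f\ne0$ smooth on the closed cube, and by reflection we may take $\bx\in[0,\frac12]^d$.

Fix a smooth $\psi$ on $[0,1]$ that equals $t^{\alpha-1}/(\alpha-1)!$ near $0$ and vanishes near $1$.
For $0<r\le\frac12$ and $\bm v\in[0,1]^d$, put $\varphi(t)=f(\bx+tr\bm v)$.
Integrating by parts $\alpha$ times gives
\[
f(\bx)=(-1)^\alpha\int_0^1\psi\,\varphi^{(\alpha)}\dd t-\int_0^1\psi^{(\alpha)}\varphi\dd t .
\]
Now average over $\bm v$.
Cauchy--Schwarz gives $\int|F(\bx+tr\bm v)|\dd\bm v\le(tr)^{-d/2}\|F\|_{L^2(\mathrm d\bx)}$, which we apply to $f$ and to its derivatives of order $\alpha$.
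With constants $c,c'$ depending only on $\alpha$ and $d$,
\[
|f(\bx)|\le c\int_0^1(tr)^{-d/2}\big(r^\alpha W|\psi(t)|+L|\psi^{(\alpha)}(t)|\big)\dd t\le c'r^{-d/2}(r^\alpha W+L).
\]
The integral converges because $\alpha>d/2$ and $\psi^{(\alpha)}$ vanishes near $0$.
Take $r=\frac12(L/W)^{1/\alpha}$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:chain}]
Choose $m$ such that $|Q^m(\bx,S)-\pi(S)|\le\frac16$ for all $\bx$ and $S$.
Given $S$ with $\pi(S)>0$, let $N=\{\by:Q^m(\by,S)<\pi(S)/2\}$.
Since $Q^m$ is reversible,
\[
\tfrac12\pi(S)\pi(N)\ge\int_NQ^m(\by,S)\dd\pi(\by)=\int_SQ^m(\by,N)\dd\pi(\by)\ge\pi(S)\big(\pi(N)-\tfrac16\big).
\]
Thus $\pi(N)\le\frac13$, and so $Q^m(\bx,N)\le\frac12$ for every $\bx$.
Therefore $Q^{2m}(\bx,S)\ge Q^m(\bx,\cX\setminus N)\,\pi(S)/2\ge\pi(S)/4$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:comparison}]
Put $a_j=\E\|P_ju\|_\cH^2$ and let $u_j=\E[P_ju]$, a non-random element of $\cH$.\footnote{The space $\cH$ is separable and $\bx\mapsto k_\bx$ is measurable, since $\cH$ consists of continuous functions on the cube. By Gram--Schmidt, $P_ju$ is a measurable function of $(\by_1,\dots,\by_j,u)$. Its norm is at most $\|u\|_\cH$, so these expectations exist.}
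Since $P_j$ is an orthogonal projection, and by Jensen's inequality,
\begin{equation}\label{eq:mean}
\langle u,u_j\rangle_\cH=a_j,\qquad\|u_j\|_\cH^2\le a_j .
\end{equation}

First consider the effect of one further state $\by$.
Let $j<J$ and $P'=P_{\{\by_1,\dots,\by_j,\by\}}$.
Then $P'P_j=P'$ and $P'k_\by=0$, so $\|P'u\|_\cH\le\|P_j(u-tk_\by)\|_\cH$ for every $t\in\mathbb R$.
Expanding the square gives
\[
D(\by):=\|P_ju\|_\cH^2-\|P'u\|_\cH^2\ \ge\ 2t\,(P_ju)(\by)-t^2\|P_jk_\by\|_\cH^2 .
\]
The choice $t=0$ shows that $D\ge0$.
For fixed $\by$, the non-random choice $t=u_j(\by)/s_j$ shows that $\E D(\by)\ge u_j(\by)^2/s_j$.
As $D$ is non-negative, Eqn.~\ref{eq:minor} yields
\begin{equation}\label{eq:step}
a_j-a_{j+1}=\E D(\by_{j+1})\ \ge\ \eta\int\E D(\by)\dd\pi(\by)\ \ge\ \frac{\eta}{s_j}\|u_j\|_2^2 .
\end{equation}

Next we sum over the states.
We may assume $a_J>0$, so that $a_0\ge\dots\ge a_J>0$.
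By Eqn.~\ref{eq:step},
\[
\frac1{a_J}\ \ge\ \sum_{j<J}\Big(\frac1{a_{j+1}}-\frac1{a_j}\Big)\ \ge\ \sum_{j<J}\frac{a_j-a_{j+1}}{a_j^2}\ \ge\ \sum_{j<J}\frac{\eta}{s_j}\Big\|\frac{u_j}{a_j}\Big\|_2^2 .
\]
The weights $\eta/s_j$ sum to $T_J$, so for some $j<J$ the function $h=\sqrt{a_J}\,u_j/a_j$ satisfies $\|h\|_2^2\le1/T_J$.
By Eqn.~\ref{eq:mean}, $\|h\|_\cH^2\le a_J/a_j\le1$ and $\langle u,h\rangle_\cH^2=a_J$.
\end{proof}

Applied to $u=k_\bx$, the proposition supplies its own hypothesis at the next step:

\begin{lemma}[Variance decay]\label{lem:decay}
Under Eqn.~\ref{eq:minor}, there is $C_0<\infty$ such that $\E\|P_J\mu\|_\cH^2\le C_0J^{-1/\theta}$ for all $J\ge1$.
\end{lemma}

\begin{proof}
Let $p=1/\theta-1>0$.
Since $1-\theta<1$, we can choose $B\ge k_{\max}$ so large that $2^pA^2(B/(\eta\theta))^{1-\theta}\le B$.
Set $s_j=B(j+1)^{-p}$, so that
\[
T_J=\frac{\eta}{B}\sum_{i=1}^Ji^p\ \ge\ \frac{\eta\theta}{B}J^{1/\theta}.
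\]
We claim that $\E\|P_jk_\bx\|_\cH^2\le s_j$ for all $\bx$ and $j$.
This holds for $j=0$ because $B\ge k_{\max}$.
If it holds for all $j<J$, then Prop.~\ref{prop:comparison} with $u=k_\bx$, the identity $\langle k_\bx,h\rangle_\cH=h(\bx)$ and Fact~\ref{fact:sobolev} give
\[
\E\|P_Jk_\bx\|_\cH^2\ \le\ A^2T_J^{-(1-\theta)}\ \le\ A^2\Big(\frac{B}{\eta\theta}\Big)^{1-\theta}J^{-p}\ \le\ B(2J)^{-p}\ \le\ s_J .
\]
The claim follows by induction.
Finally apply Prop.~\ref{prop:comparison} with $u=\mu$.
Since $\langle\mu,h\rangle_\cH^2=\Pi[h]^2\le\|h\|_2^2$, we obtain $\E\|P_J\mu\|_\cH^2\le1/T_J$, and we may take $C_0=B/(\eta\theta)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Write $e_n$ for the WCE and take $m$ from Fact~\ref{fact:chain}.
By the Markov property, the states $\by_j=\bx_{1+2mj}$, $j\ge1$, satisfy Eqn.~\ref{eq:minor} with $\eta=\frac14$.
For $n>2m$, the first $n$ states of the chain include $\by_1,\dots,\by_J$, where $J=\lfloor(n-1)/(2m)\rfloor\ge n/(4m)$.
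Fact~\ref{fact:projection} and Lemma~\ref{lem:decay} then give
\[
\E e_n^2\le\E\|P_J\mu\|_\cH^2\le C_0(4m/n)^{2\alpha/d}.
\]
For $n\le2m$ we have $e_n\le\|\mu\|_\cH$.
This proves Eqn.~\ref{eq:wce}.

Let $\gamma=n^{-\alpha/d+\epsilon/2}$.
By Markov's inequality, $e_n\le\gamma$ with probability at least $1-Cn^{-\epsilon}$, and we work on this event.
By Fact~\ref{fact:projection}, the posterior law of $\Pi[g]$ is that of $\hat\Pi_{\textnormal{BMCMC}}[f]+e_nZ$, with $Z$ standard Gaussian.
This quantity lies within $\gamma(\|f\|_\cH+|Z|)$ of $\Pi[f]$.
A deviation of at least $\delta$ therefore forces $Z^2\ge\delta^2/(2\gamma^2)-\|f\|_\cH^2$.
Eqn.~\ref{eq:contraction} follows from the bound $\Pr(Z^2\ge t)\le2e^{-t/2}$, valid for all $t\in\mathbb R$.
\end{proof}

\end{document}
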